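\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,array}
\newcolumntype{P}[1]{>{\centering\arraybackslash}p{#1}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{An Elementary Proof of Excess Risk Convergence Rates\\ for Neural Network Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ko, Suh and Huo bound the excess risk of a ReLU network classifier trained with the logistic loss by a multiple of $(n^{-1/3}\log n)^{(1+\alpha)/(2+\alpha)}$, when the regression function lies locally in the Barron approximation space and has margin exponent $\alpha$. We give a short proof of this theorem from calculus, linear algebra and Jensen's inequality. It uses no Talagrand inequality, chaining, localization, Rademacher averages or VC-dimension, and no theorem of real algebraic geometry. The proof covers all network sizes, and for a smaller network it gives the faster rate $(\log n/n)^{(1+\alpha)/(4+2\alpha)}$. The constants defining the class of distributions are held fixed, since we show that the theorem is false otherwise. With these constants fixed, the faster rate refutes the matching minimax lower bound stated by the same authors.
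\end{abstract}

\section{Introduction}

A neural network classifier is usually built by minimizing the empirical logistic loss and taking the sign of the result. Ko, Suh and Huo \cite{KSH} study this rule when the regression function can be approximated locally, with error $O(m^{-1/2})$, by shallow networks with $m$ neurons. Their main theorem \cite[Theorem 4.6]{KSH} says that networks of fixed depth with about $n^{2/3}$ parameters have excess risk at most
\begin{equation}\label{rate}
C\,n^{-\frac{1+\alpha}{3(2+\alpha)}}(\log n)^{\frac{1+\alpha}{2+\alpha}},
\end{equation}
where $n$ is the sample size and $\alpha$ is the margin exponent.

The weights of these networks are unbounded. The class therefore has no finite net in the supremum norm at small scales, and a direct union bound is unavailable. The analyses in \cite{KSH} and in the earlier work of Farrell, Liang and Misra \cite{FLM} turn to localized empirical processes and to the VC-dimension of networks, which rests on Warren's theorem from real algebraic geometry.

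We instead round the output of the network down to a multiple of $1/n$. This leaves the classifier unchanged and moves the loss by at most $1/n$. Rounded networks with $W$ parameters have only $n^{O(W)}$ restrictions to $2n$ points, and an inequality in two real variables converts this count into a risk bound. Table \ref{table} compares the three arguments.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Logistic risk bounds for fixed depth, $W$ parameters and unbounded weights}\label{table}
\begin{tabular}{|P{1.8cm}||P{4.7cm}|P{4.2cm}|P{3.0cm}|}
\hline
Paper & Probability & Complexity & Estimation term\\
\hline
\cite{KSH} & Talagrand's inequality, localization, contraction, chaining & Warren's theorem, VC-dimension, covering numbers & $\frac Wn\log W\log\frac nW$\\
\cite{FLM} & Local Rademacher complexity, contraction, chaining & Warren's theorem, pseudodimension, covering numbers & $\frac Wn\log W\log n$\\
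\hline
This paper & A second sample and $e^t\le 1+t+t^2$ & Counting monomials & $\frac Wn\log n$\\
\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We prove \eqref{rate} for the same estimator and the same distributions (Theorem \ref{main}). The proof is in Sections \ref{proof1}--\ref{proof3} and quotes no result from the literature.
\item We obtain the stated power of the logarithm. At $W\asymp n^{2/3}$, the estimate derived in \cite{KSH} has order $n^{-1/3}\log^2n$, whereas \eqref{rate} requires $n^{-1/3}\log n$.
\item The same argument gives a faster rate at $W\asymp(n/\log n)^{1/2}$, so \eqref{rate} is not minimax optimal (Section \ref{lower}).
\end{itemize}

\subsection{Organization}
Section \ref{background} fixes notation, and Section \ref{review} credits the ideas we use. The results are stated in Section \ref{results} and proved in Section \ref{proofs}.

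\section{Background}\label{background}

\subsection{Basic setup}
Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $n\ge2$. We write $P$ for their law, $P_n$ for the empirical measure, $Pg$ and $P_ng$ for integrals, and $\norm{\cdot}$ for the norm of $L_2(P_X)$. The regression function is $\eta(x)\defeq P(Y=1\mid X=x)$. A real function $f$ defines the classifier $p_f\defeq\ind\{f\ge0\}$, and $p_{\eta-1/2}$ is the Bayes classifier. Estimators are assumed jointly measurable in the sample and the argument. The excess risk of an estimator $\widehat f$ is its expected error probability minus that of the Bayes classifier. Conditioning on $X$ gives
\begin{equation}\label{excess}
\mathcal E(\widehat f)=E\int|2\eta-1|\,\ind\{p_{\widehat f}\ne p_{\eta-1/2}\}\,dP_X .
\end{equation}
We denote rounding by
\[
[f]\defeq\lfloor nf\rfloor/n,\qquad\text{so that}\qquad |f-[f]|\le 1/n\quad\text{and}\quad p_{[f]}=p_f .
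\]

\subsection{Surrogate loss}
With $\phi(t)\defeq\log(1+e^{-t})$, the logistic loss of $f$ is
\[
\phi\bullet f(x,y)\defeq\phi((2y-1)f(x))=\log(1+e^{f(x)})-yf(x).
\]
It is $1$-Lipschitz in $f(x)$, and its mean is minimized by $f^*\defeq\log\frac{\eta}{1-\eta}$. We call an estimator $\widehat f_n\in\mathcal F$ an \emph{empirical $\phi$-risk minimizer over $\mathcal F$} if
\begin{equation}\label{erm}
P_n(\phi\bullet\widehat f_n)\le\inf_{f\in\mathcal F}P_n(\phi\bullet f)+1/n .
\end{equation}
Exact minimizers are included. The tolerance covers the case where the infimum is not attained.

\subsection{Neural Network Class}
Let $\sigma(t)\defeq\max\{t,0\}$, applied coordinatewise. A network with $L$ hidden layers of widths $p_1,\dots,p_L$ is a function $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where $A_l:\mathbb R^{p_{l-1}}\to\mathbb R^{p_l}$ is affine, $p_0=d$ and $p_{L+1}=1$. It has $\sum_{l=1}^{L+1}p_l(p_{l-1}+1)$ parameters. Zero weights are counted.

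\subsection{Barron approximation space}
Let $U\subset\mathbb R^d$ be bounded and open. The set $\mathcal{BA}_C(U)$ of Caragea, Petersen and Voigtlaender \cite{CPV}, modeled on \cite{Barron}, consists of the functions that, for every $m\ge1$, are uniformly within $\sqrt d\,Cm^{-1/2}$ on $U$ of a network with one hidden layer of $m$ neurons. The weights of that network must be at most $\sqrt C$ times a constant determined by $U$. Our upper bounds do not use this last condition. The Barron approximation space is $\mathcal{BA}(U)\defeq\bigcup_{C>0}\mathcal{BA}_C(U)$.

\section{Review of existing works}\label{review}

\subsection{Results on neural network classifiers}
The proof in \cite{KSH} localizes around the best network in the class, following Koltchinskii \cite{Kol}, and must correct for the nonconvexity of the class. We center the loss at $f^*$, which avoids this correction. That choice, and the use of two-sided curvature of the risk, are taken from \cite{FLM}. Their Theorem 2 is the closest predecessor of our Theorem \ref{oracle}. It is a high-probability bound for a fixed architecture, with a second logarithm and with the approximation error in the supremum norm. Up to logarithms, our faster rate comes from the same balance of terms as theirs. Arguments based on uniform covering numbers, such as \cite{SH,ZSZ}, need bounded weights.

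Our approximating network restricts shallow networks to boxes and composes with an approximation of the logit. It is a shortened form of the construction in \cite[Lemma 4.3]{KSH}, whose cutoff comes from Petersen and Voigtlaender \cite{PV}. The final passage from squared error to excess risk is the standard comparison argument under the margin condition \cite{AT,BJM}.

\subsection{Results on empirical risk minimization}
Exchanging points with a second sample goes back to Vapnik and Chervonenkis \cite{VC}. Fast rates are obtained from it through exchangeable priors by Catoni \cite{Cat} and by Gr\"unwald, Steinke and Zakynthinou \cite{GSZ}, and through offset or shifted processes in \cite{LRS,ZH}. Lemma \ref{swap} is a variant of these arguments. It places the quadratic correction on the second sample only, so no empirical variance has to be controlled.

\subsection{Results on sign patterns}
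Counting activation patterns one layer at a time is due to Bartlett, Maiorov and Meir \cite{BMM} and was refined in \cite{BHLM}. We apply their count directly to the rounded outputs, which saves the logarithm lost in passing through the VC-dimension. Those papers rely on Warren's theorem \cite{War}. A weak form of it, Lemma \ref{signs}, suffices here, and we prove it in full. Perturbing by high powers of the variables, as we do there, is a known device of algorithmic real algebraic geometry \cite{BPR}. A dimension count for the related problem of zero patterns appears in \cite{RBG}.

\section{Main Results}\label{results}

\begin{assumption}[Estimating function class]\label{class}
Fix $L\ge3$ and $M>0$. The class $\mathcal F_W$ consists of all networks with $L$ hidden layers of any widths, at most $W$ parameters, and values in $[-M/2,M/2]$.
\end{assumption}

\begin{assumption}[Distribution]\label{dist}
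Fix $\alpha\ge0$, $C_0>0$, $A>0$, $c\in(0,1/2)$, a compact set $\Omega\subset\mathbb R^d$ and a finite open cover $\{U_i\}$ of $\Omega$. The class $\Sigma$ consists of all $P$ such that:
\begin{itemize}
\item $X\in\Omega$ and $c\le\eta(X)\le1-c$ almost surely;
\item $P_X(0<|\eta-1/2|\le t)\le C_0t^\alpha$ for all $t>0$;
\item for all $i$ and $m\ge1$, some network $I$ with one hidden layer of $m$ neurons satisfies $|\eta-I|\le Am^{-1/2}$ at $P_X$-almost every point of $U_i$.
\end{itemize}
\end{assumption}

The last condition holds with $A=\sqrt d\,C$ if $\eta|_{U_i}\in\mathcal{BA}_C(U_i)$ for all $i$. Thus every distribution allowed in \cite{KSH} lies in such a class. That paper leaves implicit that the constants and the cover are common to the whole class; Proposition \ref{uniform} shows why this is needed. It takes $L>10$ and $M$ sufficiently large. For us, sufficiently large means
\[
M/2\ge\log\tfrac{1-c}{c},
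\]
which we assume from now on. After changing $\eta$ on a null set, we then have $|f^*|\le M/2$ everywhere. The range condition in Assumption \ref{class} may be imposed on $\Omega$ or on all of $\mathbb R^d$, and the proofs cover both.

\subsection{Estimation error bound}

\begin{theorem}\label{oracle}
Let $W\le n$, let $P$ satisfy the first condition of Assumption \ref{dist}, and let $\widehat f_n$ be an empirical $\phi$-risk minimizer over a class $\mathcal F\subset\mathcal F_W$. Then, with $C$ depending only on $L$ and $M$,
\[
E\norm{[\widehat f_n]-f^*}^2\le C\Big(\inf_{f\in\mathcal F}\norm{f-f^*}^2+\frac{W\log n}{n}\Big).
\]
\end{theorem}

\subsection{Approximation of the Barron Approximation Space}

\begin{theorem}\label{approx}
There is a constant $C_1$, depending only on $d$, $L$, $\Omega$ and the cover, such that for all $P\in\Sigma$, all integers $m\ge1$ and all $W\ge C_1m$,
\[
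\inf_{f\in\mathcal F_W}\norm{f-f^*}\le\frac{A+1}{c(1-c)\sqrt m}.
\]
\end{theorem}

\subsection{Classification Error Bounds}

\begin{theorem}\label{main}
There is a constant $C$, depending only on the data fixed in Assumptions \ref{class} and \ref{dist}, such that for all $n\ge2$ and all $W$, every empirical $\phi$-risk minimizer $\widehat f_n$ over $\mathcal F_W$ satisfies
\begin{equation}\label{general}
\sup_{P\in\Sigma}\mathcal E(\widehat f_n)\le C\Big(\frac1W+\frac{W\log n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}
In particular, $W\asymp n^{2/3}$ gives the bound \eqref{rate}, and $W\asymp(n/\log n)^{1/2}$ gives
\begin{equation}\label{fast}
\sup_{P\in\Sigma}\mathcal E(\widehat f_n)\le C'\Big(\frac{\log n}{n}\Big)^{\frac{1+\alpha}{2(2+\alpha)}}.
\end{equation}
\end{theorem}

The case $W\asymp n^{2/3}$ is \cite[Theorem 4.6]{KSH}, where the network size is the one set in Proposition 4.5 of that paper.

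\begin{remark}
The bound \eqref{rate} also holds if all hidden layers must have one common width $p\asymp n^{1/3}$. The network in the proof of Theorem \ref{approx} has widths $O(m)$, so it fits in this architecture with $m\asymp n^{1/3}$. Theorem \ref{oracle} applies to this subclass with $W\asymp n^{2/3}$.
\end{remark}

\subsection{Minimax Lower Bound}\label{lower}
This subsection is not needed for the proof of Theorem \ref{main}. We first justify fixing the constants.

\begin{proposition}\label{uniform}
Let $c\le1/4$ and $C_0\ge4^\alpha$. Let $\Sigma'$ be the union of the classes $\Sigma$ either over all $A$, with $\Omega=[0,1]^d$ and a fixed cover, or over all $\Omega$ and all covers by two sets, with $A$ fixed. Then $\sup_{P\in\Sigma'}\mathcal E(\widehat f)\ge1/8$ for every $n$ and every estimator $\widehat f$.
\end{proposition}

Theorem 4.7 of \cite{KSH} asserts a minimax lower bound of order $n^{-\frac{1+\alpha}{3(2+\alpha)}}$. For the unions $\Sigma'$ this is true, but the upper bound \eqref{rate} fails. For a fixed class $\Sigma$ it contradicts \eqref{fast} and is therefore false. One error in its proof is easy to locate. In the notation of that theorem, the bound contains the factor $1-q^{-r}\sqrt{nw}$. The parameters chosen there give $q\asymp n^{1/(6d)}$ and
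\[
q^{-r}\sqrt{nw}=2^{-\alpha/2}\,n^{1/2}q^{-3d/2}\asymp n^{1/4},
\]
so the factor is negative for large $n$.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{oracle}}\label{proof1}
The first two lemmas count rounded networks. The third turns a count into a bound in expectation.

\begin{lemma}\label{signs}
Let $q_1,\dots,q_s$ be real polynomials on $\mathbb R^W$ of degree at most $D$, where $s,D\ge1$. The pattern $(\ind\{q_i(\theta)\ge0\})_{i\le s}$ takes at most $(2Ds+1)^W$ values.
\end{lemma}

\begin{proof}
Choose one point for each pattern. By adding a small positive constant to every $q_i$, we may assume that no $q_i$ vanishes at a chosen point, without changing the patterns of these points. Put $k\defeq Ds$, $q\defeq q_1\cdots q_s$ and
\[
F(\theta)\defeq q(\theta)^2-\epsilon\sum_{j=1}^W\theta_j^{2k+2},
\]
where $\epsilon>0$ is so small that $F>0$ at the chosen points. For each chosen point, consider the open set where all $q_i$ have the same strict signs as at that point. On its boundary $q=0$, so $F\le0$ there, and $F\to-\infty$ at infinity. Hence $F$ has a local maximum in this set. The sets are disjoint, so we obtain a set $V$ of critical points of $F$, one for each pattern.

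On $V$ we have $\epsilon(2k+2)\,\theta_j^{2k+1}=\partial_j(q^2)$, and the right side has degree less than $2k$. So a monomial with an exponent above $2k$ agrees on $V$ with a polynomial of smaller total degree. By induction, every polynomial agrees on $V$ with a linear combination of the $(2k+1)^W$ monomials whose exponents are all at most $2k$. Every function on the finite set $V$ is the restriction of a polynomial, so $|V|\le(2k+1)^W$.
\end{proof}

Put $B\defeq\lceil M/2\rceil$. Since $B$ is an integer, both $f$ and $[f]$ map $\Omega$ into $[-B,B]$ when $f\in\mathcal F_W$.

\begin{lemma}\label{count}
Let $W\le n$ and $x_1,\dots,x_{2n}\in\Omega$. As $f$ ranges over $\mathcal F_W$, the vector $([f](x_i))_{i\le2n}$ takes at most
$N\defeq n^L\big(8(L+1)Bn^2+1\big)^{(L+1)W}$ values.
\end{lemma}

\begin{proof}
A network in $\mathcal F_W$ has at most $n$ neurons, so there are at most $n^L$ choices of widths. Fix one, and list the parameters as $\theta\in\mathbb R^W$, possibly with unused coordinates. We ask questions about $\theta$ in $L+1$ rounds. In round $l\le L$ we ask, for each $i$ and each neuron of layer $l$, whether its input at $x_i$ is nonnegative. In round $L+1$ we ask whether $f(x_i)-k/n\ge0$, for each $i$ and each integer $k\in(-nB,nB]$. The last answers determine all $[f](x_i)$.

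Each round has at most $4Bn^2$ questions. Once the answers before round $l$ are fixed, every earlier ReLU acts at each $x_i$ as a known one of the maps $t\mapsto t$ and $t\mapsto0$. The quantities tested in round $l$ are then fixed polynomials in $\theta$ of degree at most $l$. By Lemma \ref{signs}, each round multiplies the number of possible answer sequences by at most $(8(L+1)Bn^2+1)^W$.
\end{proof}

\begin{lemma}\label{swap}
Let $\mathcal G$ be a class of functions $\Omega\times\{0,1\}\to[-\frac1{10},\frac1{10}]$ with at most $N$ restrictions to any $2n$ points. Every estimator $\widehat g\in\mathcal G$ satisfies
\[
E\big[P(\widehat g-10\widehat g^{\,2})\big]\le E[P_n\widehat g]+\frac{\log N}{n}.
\]
\end{lemma}

\begin{proof}
For $|a|,|b|\le\frac1{10}$, put $u\defeq a-10a^2-b$ and $v\defeq b-10b^2-a$. Then $|u|\le2|a|+|b|$ and $|v|\le|a|+2|b|$, so $u^2+v^2\le10(a^2+b^2)=-(u+v)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
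\begin{equation}\label{twopoint}
\tfrac12(e^u+e^v)\le1 .
\end{equation}
Let $Z_1',\dots,Z_n'$ be an independent second sample, and set
\[
\Delta(g)\defeq\sum_{i=1}^n\big(g(Z_i')-10g(Z_i')^2-g(Z_i)\big).
\]
Fix both samples, and average over the $2^n$ ways of exchanging $Z_i$ with $Z_i'$ for some of the indices $i$. For a fixed $g$, the average of $e^{\Delta(g)}$ is a product of $n$ factors of the form \eqref{twopoint}, so it is at most $1$. The estimator $\widehat g$ changes with the exchange, but on the $2n$ points it always equals one of the same $N$ restrictions. Bounding $e^{\Delta(\widehat g)}$ by the sum over these restrictions shows that its average is at most $N$. Exchanges preserve the joint law of the samples, so $Ee^{\Delta(\widehat g)}\le N$. Jensen's inequality gives $E\Delta(\widehat g)\le\log N$. This is the claim, because $\widehat g$ is independent of the second sample.
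\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
For $f:\Omega\to[-B,B]$, let $\ell_f\defeq\phi\bullet f-\phi\bullet f^*$. The conditional risk $t\mapsto\log(1+e^t)-\eta(x)t$ has derivative zero at $f^*(x)$. On $[-B,B]$ its second derivative $e^t/(1+e^t)^2$ lies between $2\kappa\defeq e^B/(1+e^B)^2$ and $1/4$. The Lipschitz property and Taylor's formula give
\begin{equation}\label{curvature}
|\ell_f|\le|f-f^*|,\qquad \kappa\norm{f-f^*}^2\le P\ell_f\le\tfrac18\norm{f-f^*}^2 .
\end{equation}
Let $\lambda\defeq\kappa/20$, so that $|\lambda\ell_f|\le B\kappa/10\le1/10$. By Lemma \ref{count}, we may apply Lemma \ref{swap} to $\mathcal G\defeq\{\lambda\ell_{[f]}:f\in\mathcal F\}$ and $\widehat g\defeq\lambda\ell_{[\widehat f_n]}$. On the left side, \eqref{curvature} gives
\[
P(\widehat g-10\widehat g^{\,2})\ge(\lambda\kappa-10\lambda^2)\norm{[\widehat f_n]-f^*}^2=\tfrac12\lambda\kappa\,\norm{[\widehat f_n]-f^*}^2 .
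\]
On the right side, rounding and \eqref{erm} give $P_n\widehat g\le\lambda(P_n\ell_f+2/n)$ for each fixed $f\in\mathcal F$. Since $E[P_n\ell_f]=P\ell_f$, we conclude that
\[
\frac\kappa2\,E\norm{[\widehat f_n]-f^*}^2\le\frac18\norm{f-f^*}^2+\frac2n+\frac{\log N}{\lambda n}.
\]
Finally, $\log N\le CW\log n$ with $C$ depending only on $L$ and $B$.
\end{proof}

\subsection{Proof of Theorem \ref{approx}}\label{proof2}
By the Lebesgue number lemma, there is a grid of half-open cubes so fine that each cube meeting $\Omega$ lies in some $U_i$. Call these cubes $Q_j=\prod_{k=1}^d[a_{jk},b_{jk})$, $1\le j\le K$. They do not depend on $P$ or $m$. Choose networks $I_j$ with one hidden layer of $m$ neurons such that $|\eta-I_j|\le Am^{-1/2}$ almost everywhere on $Q_j$. For $\tau>0$, define
\[
\pi_j(x)\defeq\sum_{k=1}^d\Big(\sigma\big(\tau(a_{jk}-x_k)\big)+\sigma\big(\tau+\tau^2(x_k-b_{jk})\big)\Big),
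\qquad
H_\tau\defeq\sum_{j=1}^K\sigma(I_j-\pi_j).
\]
As $\tau\to\infty$, the penalty $\pi_j(x)$ is eventually $0$ if $x\in Q_j$, and tends to infinity otherwise. So for each $x\in Q_j$ we eventually have $H_\tau(x)=\sigma(I_j(x))$. Since $\eta\ge0$, this value is within $Am^{-1/2}$ of $\eta(x)$ for almost every such $x$.

On $[c,1-c]$, the function $t\mapsto\log\frac t{1-t}$ is increasing and $\Lambda$-Lipschitz, where $\Lambda\defeq1/(c(1-c))$. Let $T$ interpolate it linearly at equally spaced knots $c=t_0<\dots<t_m=1-c$, and extend $T$ by constants on both sides. Then $T$ is $\Lambda$-Lipschitz, $|T|\le M/2$, and $|T(\eta)-f^*|\le\Lambda/m$. By bounded convergence,
\[
\lim_{\tau\to\infty}\norm{T\circ H_\tau-f^*}\le\Lambda Am^{-1/2}+\Lambda/m\le\Lambda(A+1)m^{-1/2}.
\]

It remains to count parameters. The function $T$ is a constant plus a linear combination of the $m+1$ functions $\sigma(t-t_k)$. Hence $f=T\circ H_\tau$ is a network with three hidden layers, of widths $K(m+2d)$, $K$ and $m+1$. The identity $f=\sigma(f+M)-M$ adds $L-3$ layers of width one. Of any two adjacent layers, at most one has a width depending on $m$. So there are at most $C_1m$ parameters, with $C_1$ depending only on $d$, $K$ and $L$. \qed

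\subsection{Proof of Theorem \ref{main}}\label{proof3}
Put $\rho\defeq1/W+W\log n/n$. If $W<C_1$ or $W>n$, then $\rho$ is bounded below and \eqref{general} follows from $\mathcal E\le1$. Otherwise, Theorems \ref{oracle} and \ref{approx} with $m=\lfloor W/C_1\rfloor$ show that $f\defeq[\widehat f_n]$ satisfies $E\norm{f-f^*}^2\le C\rho$ for every $P\in\Sigma$.

Recall that $p_f=p_{\widehat f_n}$. Wherever this classifier differs from the Bayes classifier $p_{f^*}$, we have
\[
|\eta-1/2|\le|f^*|/4\le|f-f^*|/4 .
\]
Split the integral \eqref{excess} according to whether $|\eta-1/2|\le t$. On the first part use the margin condition, and on the second use $|2\eta-1|\le2|\eta-1/2|^2/t$. This gives
\[
\mathcal E(\widehat f_n)\le2C_0t^{1+\alpha}+\frac{E\norm{f-f^*}^2}{8t}\le2C_0t^{1+\alpha}+\frac{C\rho}{8t}.
\]
Taking $t=\rho^{1/(2+\alpha)}$ proves \eqref{general}. The two choices of $W$ give $\rho\asymp n^{-1/3}\log n$ and $\rho\asymp(\log n/n)^{1/2}$, and hence \eqref{rate} and \eqref{fast}. \qed

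\subsection{Proof of Proposition \ref{uniform}}
We use the classical no-free-lunch argument (see \cite[Chapter 7]{DGL}). Let $X$ be uniform on $2n$ points of $[0,1]^d$ with distinct first coordinates. At these points give $\eta$ independent values, uniform on $\{1/4,3/4\}$. The margin condition holds because $\ind\{t\ge1/4\}\le(4t)^\alpha$.

For the first union, interpolate $\eta$ piecewise linearly in the first coordinate. It is then itself a network with one hidden layer, so it belongs to $\mathcal{BA}(U)$ for every bounded open $U$. For the second union, let $\Omega$ consist of the $2n$ points, and extend $\eta$ by constants to disjoint neighborhoods of its two level sets. In both cases all the resulting distributions lie in $\Sigma'$.

With probability at least $1/2$, a new point $X$ does not occur in the sample. Given this, any estimator disagrees with the Bayes classifier at $X$ with probability $1/2$, at a cost of $|2\eta(X)-1|=1/2$. So the average of $\mathcal E(\widehat f)$ over the choice of $\eta$ is at least $1/8$. \qed

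\section{Conclusion}
The excess risk bound of \cite{KSH} follows from a count of rounded networks, one exchange of samples and an explicit approximating network. We have treated the expected excess risk, which is the subject of that theorem, and have not reproved the intermediate tail bounds of \cite{KSH}. We do not claim that the improved rate \eqref{fast} is optimal, and the minimax rate over $\Sigma$ is not determined here.

\end{document}
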